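# ALL-PASS OPTIMA WITH FINITELY MANY SWITCHINGS IN RATIONAL SISO MULTI-DISK $\mathcal H_\infty$ CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SISO multi-disk problem asks for a bounded analytic $q$ that minimizes the largest of $m$ norms $\|a_iq-b_i\|_\infty$. Suppose that the data are stable rational functions of degree at most $n$, that the $a_i$ are nonzero and have no common zero on the unit circle, and that the optimal value is positive. It is proved that there is always a continuous optimal solution whose worst-case performance is the same at every frequency. This solution is analytic on each of $O(m^5n)$ frequency bands, and on each band a fixed objective is active. The bound depends only on $m$ and $n$, and its order in $n$ is sharp. If the optimal value exceeds the pointwise lower bound, there is no other optimal solution.

**Key words:** $\mathcal H_\infty$ Control, Multi-Disk Problems, All-Pass Property, Switching Frequencies, Argument Principle.

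## 1. INTRODUCTION

When several $\mathcal H_\infty$ specifications compete for one scalar controller, different specifications are expected to limit performance in different frequency bands. The optimality conditions do not say that such bands exist. They leave open the possibility that the active specification changes infinitely often, or that no optimal solution is continuous. This paper addresses both questions for rational data.

The starting point is Theorem 2 of Hu, Salcudean and Loewen (1996), which extends two-disk results of Holohan and Safonov (1992). It assumes that a continuous optimal solution exists, and gives an alternative: either the solution is all-pass, or at some frequency it is a convex combination of the points $b_i/a_i$.

More is known when the optimal value $\gamma$ exceeds the bound $\gamma_0$ obtained by optimizing each frequency separately. Uniqueness and the almost everywhere all-pass property in this nondegenerate convex setting go back to Helton and Howe (1986). Smoothness of the optimum, for sublevel sets with smooth boundaries, was studied by Hui (1987), Helton and Marshall (1990) and Whittlesey (2000). Multi-disk sublevel sets have corners. Slodkowski (1989) studied analytic selections of nonsmooth families of sets, and Černe (2023) treated boundary conditions that change type at prescribed points. For competing objectives, Helton and Vityaev (1997) and Dym, Helton and Merino (2002) analysed optimality conditions and algorithms. Numerical methods appear in (Norman and Boyd, 1989; Apkarian and Noll, 2006), and Megretski (2013) gave structured problems with rational data and nonrational optima. To the author's knowledge, none of this work shows that a multi-disk optimum switches only finitely often. The nearest finiteness results concern the planar Signorini problem (Lewy, 1972; Apel and Nicaise, 2019).

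Theorem 1 below assumes stable rational data of degree at most $n$, nonzero $a_i$ without a common zero on the circle, and $\gamma>0$. It adds three things to the results above.

First, a continuous all-pass optimum always exists, even when $\gamma=\gamma_0$. Second, this optimum is piecewise analytic with $O(m^5n)$ switchings. Third, its Nyquist curve has length $O(m^4n)\|q\|_\infty$, as if it were rational of degree $O(m^4n)$. The constants do not depend on the coefficients or on $\gamma-\gamma_0$. This uniformity is what allows the case $\gamma=\gamma_0$ to be reached.

Section 2 fixes notation. Section 3 formulates the problem and derives an optimality condition and a regularity estimate. Section 4 contains the counting argument, which is the main new step. The theorem, its corollaries and examples are in Section 5, and Section 6 lists what remains open.

## 2. SOME PRELIMINARIES

Let $\mathbb D$ be the open unit disk and $\mathbb T$ its boundary, with points $z=e^{j\theta}$. The disk algebra is denoted by $\mathcal A_0$, and $\underline m=\{1,\dots,m\}$. The constant in $O(\cdot)$ is always absolute. Two classical facts are used repeatedly (Garnett, 1981). A nonzero $\mathcal H_1$ function is nonzero almost everywhere on $\mathbb T$. A measure whose negative Fourier coefficients vanish has an $\mathcal H_1$ density (the F. and M. Riesz theorem).

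Since $\bar z=1/z$ on $\mathbb T$, the conjugate of a rational function agrees there with a rational function of the same degree. Conjugates, real and imaginary parts, and squared moduli of rational functions will be regarded as rational functions in this way.

Write $\Delta_I\arg f$ for the net increment of the argument of a continuous nonvanishing function along an arc $I$. If $f$ omits a ray from the origin, then $|\Delta_I\arg f|\le2\pi$. The argument of a nonzero rational function of degree $d$ has total variation $O(d)$ on $\mathbb T$ minus its zeros and poles, because each linear factor contributes at most $2\pi$. Estimates on open arcs are obtained on compact subarcs and passed to the limit.

**Lemma 1:** Let $G(z,w)$ have degree two in $w$, and let $R(z,w,w')$ have degree at most two in $(w,w')$. Suppose all coefficients are rational functions of $z$ of degree $O(n)$. Then $\mathbb T$ can be cut at $O(n)$ points so that on each remaining open arc the roots of $G(z,\cdot)$ are real-analytic and, for each root $\tau$, the function $X=R(z,\tau,\bar\tau)$ is either identically zero or nowhere zero.

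**Proof:** Cut at the zeros and poles of the coefficients and of the discriminant of $G$, ignoring any that vanish identically. The roots $\tau_1,\tau_2$ are then real-analytic. Their conjugates are the roots of the quadratic with conjugate coefficients. By symmetry,
$$\prod_{k,l=1}^2\big(x-R(z,\tau_k,\bar\tau_l)\big)$$
is a polynomial in $x$ whose coefficients are rational of degree $O(n)$. Write it as $x^dS(z,x)$ with $S(z,0)\not\equiv0$, and cut also at the zeros of $S(z,0)$ and the poles of the coefficients of $S$. On each arc, analyticity gives $X\equiv0$ or $S(z,X)\equiv0$. In the second case $X$ has no zero. ■

## 3. THE MULTI-DISK PROBLEM AND ITS OPTIMALITY CONDITION

After the $Q$-parametrization and a bilinear transformation, the closed-loop transfer functions are $T_i=a_iq-b_i$, $i\in\underline m$, and the problem is
$$(P):\qquad \gamma=\inf_{q\in\mathcal H_\infty}\ \max_{i\in\underline m}\|a_iq-b_i\|_\infty. \tag{1}$$
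The following assumption holds throughout.

**(A)** The $a_i,b_i$ are rational functions of degree at most $n$, $n\ge1$, without poles in $\overline{\mathbb D}$. No $a_i$ is identically zero, and the $a_i$ have no common zero on $\mathbb T$.

An individual $a_i$ may vanish on $\mathbb T$, as happens with strictly proper weights. Put
$$\Phi(z,w)=\max_{i}|a_i(z)w-b_i(z)|,\qquad \gamma_0=\max_{z\in\mathbb T}\min_{w\in\mathbb C}\Phi(z,w), \tag{2}$$
and define
$$K_t(z)=\{w:\Phi(z,w)\le t\},\qquad U_t=\{u\in C(\mathbb T):\Phi(z,u(z))<t\ \text{ for all }z\}.$$
By (A), the sets $K_t(z)$ are bounded uniformly in $z$. For $t>\gamma_0$, each is an intersection of finitely many disks, has interior points, and varies continuously with $z$. The set $U_t$ is then open and convex, and a partition of unity shows that it is nonempty.

If $u(z)\in K_t(z)$ almost everywhere, convexity and uniform continuity show that the Poisson means of $u$ satisfy $\max_z\Phi(z,u_r(z))\le t+o(1)$ as $r\to1$. Hence $\gamma\ge\gamma_0$, and $U_t$ meets $\mathcal A_0$ exactly when $t>\gamma$. Moreover, for $t>\gamma_0$ every such $u$ is a bounded almost everywhere limit of elements $(1-\delta)u_r+\delta s$ of $U_t$, where $s\in U_t$ is fixed.

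Let $t\ge\gamma$ and $t>\gamma_0$. For $t=\gamma$, call every solution of $(P)$ *extremal*. For $t>\gamma$, call $q$ extremal if it maximizes $\operatorname{Re}q(0)$ among the $\mathcal H_\infty$ functions with $q(z)\in K_t(z)$ almost everywhere. Extremal functions exist by weak-star compactness.

The next lemma is a standard duality argument. The choice of a least power of $z$ in its proof follows Whittlesey (2000, Section 4).

**Lemma 2:** Let $t\ge\gamma$ and $t>\gamma_0$. There is exactly one extremal function $q$. There are $s\in U_t$ and a nonzero $F\in\mathcal H_1$ such that $F(q-s)\in\mathcal H_1$ and
$$\operatorname{Re}\,[F(z)q(z)]=\max_{w\in K_t(z)}\operatorname{Re}\,[F(z)w]\quad\text{a.e. on }\mathbb T. \tag{3}$$
If $t>\gamma$, one can take $s\in\mathcal A_0$.

**Proof:** Suppose $t>\gamma$. Choose $s\in U_t\cap\mathcal A_0$, and let $x$ be the maximal value of $\operatorname{Re}q(0)$. The open set $U_t$ is disjoint from $L=\{f\in\mathcal A_0:\operatorname{Re}f(0)\ge x\}$. Separation gives a nonzero measure $\mu$ with
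$$\operatorname{Re}\int u\,d\mu\le\operatorname{Re}\int f\,d\mu\qquad(u\in U_t,\ f\in L).$$
This measure annihilates $z\mathcal A_0$, so $d\mu=F\,d\theta/2\pi$ with $F\in\mathcal H_1$. If $q$ is extremal, the constant $q(0)$ lies in $L$, and $\int q\,d\mu=F(0)q(0)=\int q(0)\,d\mu$. Therefore
$$\operatorname{Re}\int Fu\,d\theta\le\operatorname{Re}\int Fq\,d\theta\qquad(u\in U_t). \tag{4}$$

Suppose $t=\gamma$. Then $U_t$ misses $\mathcal A_0$ but contains trigonometric polynomials. Let $N\ge1$ be the least integer such that $U_t$ meets $z^{-N}\mathcal A_0$, and choose $s$ in the intersection. Separating $U_t$ from the subspace $z^{1-N}\mathcal A_0$ gives a nonzero $F\in z^N\mathcal H_1$ with $\operatorname{Re}\int Fu\,d\theta\le0$ on $U_t$. Since $\int Fq\,d\theta=0$, (4) again holds for every extremal $q$.

In both cases $F(q-s)\in\mathcal H_1$, and (4) extends to all measurable selections $u$ of $K_t$. Almost everywhere $F\ne0$, so by strict convexity the maximum in (3) is attained at a single point $u(z)$. With this selection, (4) forces $q=u$ almost everywhere. ■

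Call the index $i$ *active* at $z$ if $|T_i(z)|=t$. Since $s(z)$ is strictly feasible, (3) and the multiplier rule give, for almost every $z$,
$$F=\sum_i\lambda_i\,a_i\overline{T_i},\qquad \lambda_i\ge0,\quad \lambda_i=0\text{ unless $i$ is active}. \tag{5}$$

**Lemma 3:** The function $q$ of Lemma 2 belongs to the Sobolev space $W^{1,r}(\mathbb T)$ for some $r>1$. In particular, it is Hölder continuous on $\overline{\mathbb D}$ and absolutely continuous on $\mathbb T$. It satisfies $q(z)\in\partial K_t(z)$ for every $z\in\mathbb T$. If $t>\gamma$, then $q-s$ has winding number zero.

**Proof:** In this proof, $c$ and $C$ are positive constants that may depend on the data and on $t$.

Each $K_t(z)$ contains a disk of fixed radius about $s(z)$. By (3), the function $u=F(q-s)$ satisfies $\operatorname{Re}u\ge c|F|$ and $|u|\le C|F|$ on $\mathbb T$. Its boundary values thus lie in a sector $|\arg u|\le\alpha<\pi/2$. By the Poisson formula, its values in $\mathbb D$ lie in the same sector and are nonzero. Choose $p>1$ with $p\alpha<\pi/2$. Then $\cos(p\alpha)|u|^{-p}\le\operatorname{Re}u^{-p}$ in $\mathbb D$. The mean value property and Fatou's lemma give
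$$\int|F|^{-p}\,d\theta<\infty. \tag{6}$$

Let $h_i(\theta,w)=|a_i(e^{j\theta})w-b_i(e^{j\theta})|^2-t^2$. At a point where (5) holds, expansion about $q$ gives
$$\sum_i\lambda_ih_i(\theta,w)=2\operatorname{Re}[F(w-q)]+\Big(\sum_i\lambda_i|a_i|^2\Big)|w-q|^2. \tag{7}$$
Taking $w=s$ shows that $\sum\lambda_i\le C|F|$. For active $i$ we have $t\le|a_i||q-s|+|a_is-b_i|$, so $|a_i|\ge c$. Hence $\sum\lambda_i|a_i|^2\ge c|F|$ by (5).

For $\eta>0$ put $q_\pm=q(e^{j(\theta\pm\eta)})$. Since $h_i(\theta\pm\eta,q_\pm)\le0$, Taylor's formula gives
$$h_i(\theta,q_\pm)\le\mp\eta\,\partial_\theta h_i(\theta,q)+C\eta|q_\pm-q|+C\eta^2.$$
Insert $w=q_+$ and $w=q_-$ in (7) and add. The terms containing $\partial_\theta h_i$ cancel, leaving
$$2\operatorname{Re}[F(q_++q_--2q)]+c|F|\sum_\pm|q_\pm-q|^2\le C|F|\Big(\eta^2+\eta\sum_\pm|q_\pm-q|\Big).$$
The first term has integral zero, because $q_++q_--2q$ is in $\mathcal H_\infty$ and vanishes at the origin. Absorbing the last term on the left gives
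$$\int|F|\,|q_+-q|^2\,d\theta\le C\eta^2 .$$
By (6) and Hölder's inequality, $\|q_+-q\|_{L^r}\le C\eta$ for $r=2p/(p+1)>1$. Thus $q\in W^{1,r}(\mathbb T)$.

By (3) and continuity, $\Phi(z,q(z))=t$ everywhere, so $q(z)\in\partial K_t(z)$ and $q\ne s$ on $\mathbb T$. If $t>\gamma$, both factors of the zero-free function $u$ are analytic. Hence $q-s$ has no zero in $\overline{\mathbb D}$. ■

## 4. COUNTING THE SWITCHINGS

In this section $t>\gamma$, and $q,s$ are given by Lemma 2. Dividing the data by $t$, take $t=1$ and write $K=K_1$. Assume that no $a_i$ vanishes on $\mathbb T$. Then $K(z)$ is the intersection of the disks
$$D_i(z)=\{w:P_i(z,w)\le0\},\qquad P_i=|w-c_i|^2-r_i^2,\quad c_i=b_i/a_i,\quad r_i=1/|a_i|.$$
Assume also that the circles $\partial D_i$ are in general position at one point of $\mathbb T$. This means that their centres are distinct with no three collinear, no two circles are tangent, and no three have a common point. These temporary assumptions are removed in Section 5.

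For a finite union $V$ of disjoint arcs, let $W(V)$ be the sum of the increments of $\arg(q-s)$ over those arcs. It measures how far $q$ turns around the moving set $K$, and $W(\mathbb T)=0$ by Lemma 3. If $\tau$ is continuous and $\tau(z)\in\operatorname{int}K(z)$ on an arc $I$, then $q$ is not on the segment $[s,\tau]$. So $(q-\tau)/(q-s)$ omits the negative axis, and
$$\Delta_I\arg(q-\tau)=W(I)+O(1). \tag{8}$$

The main difficulty is that $q$ might turn forward many times on one band and backward many times on another. The function $s$ cannot be used to exclude this, because its degree is not controlled. The next lemma supplies test points of controlled degree on $\partial K$.

**Lemma 4:** There is a family of $O(m^3)$ pairs $(i,\Omega)$, where $\Omega$ is rational of degree $O(n)$ and unimodular on $\mathbb T$, with the following property. After $\mathbb T$ is cut at $O(m^3n)$ points, each remaining open arc has a pair $(i,\Omega)$ and a continuous square root $\omega$ of $\Omega$ such that one of the following holds throughout the arc:

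(I) $K=D_i$;

(II) $c_i+\omega/a_i$ is interior to $D_k$ for all $k\ne i$, and $c_i-\omega/a_i\notin K$.

**Proof:** For distinct $i,k,l$, let $w_{ikl}(z)$ be the radical centre, that is, the solution of $P_i=P_k=P_l$. By Cramer's rule it is rational of degree $O(n)$. Cut at the zeros of
$$c_i-c_k,\qquad (|c_i-c_k|^2-r_i^2-r_k^2)^2-4r_i^2r_k^2,$$
$$\operatorname{Im}\big[(c_k-c_i)\overline{(c_l-c_i)}\big],\qquad P_i(z,w_{ikl}).$$
By general position, none of these rational functions is identically zero. Cut also at the zeros of those $r_i^2-r_k^2$ that are not identically zero. This makes $O(m^3n)$ cuts. On each remaining arc, the circles move without tangencies or triple points. Their arrangement therefore keeps its combinatorial type, and their radii keep their order. The following choices can thus be made once for the whole arc.

If $\partial K$ is a whole circle, (I) holds with $\Omega=1$. Otherwise, choose a side $\Sigma$ of $\partial K$ whose circle $\partial D_i$ has the largest radius among the circles that carry sides. Let $k,l$ be the indices of the adjacent sides, possibly equal. Put $J_k=\partial D_i\cap D_k$ and $J_l=\partial D_i\cap D_l$.

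Since $r_k\le r_i$ and $c_k\ne c_i$, the disk $D_k$ contains no antipodal pair of points of $\partial D_i$. The same is true of $D_l$. So $J_k$ and $J_l$ are shorter than semicircles. Both contain $\Sigma$, one begins where $\Sigma$ begins, and the other ends where $\Sigma$ ends. Hence $\Sigma=J_k\cap J_l$.

If $\Sigma=J_k$, put $w_*=c_k$; then the ray from $c_i$ through $w_*$ bisects $\Sigma$. The case $\Sigma=J_l$ is the same. In the remaining case, the endpoints of $J_k$ and $J_l$ interlace, and their chords cross at $w_*=w_{ikl}$. Radial projection from $c_i$ maps each chord onto its arc. So in every case the ray from $c_i$ through $w_*$ meets the relative interior of $\Sigma$.

Set $\sigma=a_i(w_*-c_i)$, $\omega=\sigma/|\sigma|$ and $\Omega=\sigma/\bar\sigma$. The point just found is $c_i+\omega/a_i$. It is interior to every other disk, since there are no tangencies. Its antipode lies outside $D_k$. This gives (II). ■

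**Lemma 5:** If $V$ is a union of $\ell$ disjoint arcs, then $|W(V)|=O(m^3n+\ell)$.

**Proof:** First suppose that each arc of $V$ lies in an arc of Lemma 4, always with the same pair $(i,\Omega)$ and the same case (I) or (II). The claim is that
$$W(V)\ge-O(n+\ell). \tag{9}$$

If $T_i^2\equiv\Omega$, then $q-c_i=T_i/a_i$ has modulus $r_i$, and its argument has total variation $O(n)$. Since $(q-s)/(q-c_i)$ has positive real part, (9) follows.

Otherwise $T_i^2\ne\Omega$ almost everywhere. Shrinking the arcs by an arbitrarily small amount, we may assume that they are compact and that $T_i^2\ne\Omega$ at their endpoints. Let $\rho$ be a real trigonometric polynomial of degree $\ell$ that is positive inside $V$ and negative outside $V$. For small $\varepsilon>0$ put
$$H=\frac{T_i^2}{\Omega}-1+\varepsilon\rho. \tag{10}$$
This function is meromorphic in $\mathbb D$, has $O(n+\ell)$ poles, and is continuous up to $\mathbb T$. It is nonzero at the endpoints of $V$. Outside $V$ it has negative real part, because $|T_i|\le1$. The complementary arcs therefore contribute $O(\ell)$ to the increment of its argument.

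Inside $V$, put $\xi=\sqrt{1-\varepsilon\rho}\in(0,1)$ and $\tau_\pm=c_i\pm\xi\omega/a_i$. Then
$$H=\Big(\frac{T_i}{\omega}-\xi\Big)\Big(\frac{T_i}{\omega}+\xi\Big),\qquad \frac{T_i}{\omega}\mp\xi=\frac{a_i}{\omega}(q-\tau_\pm).$$
In case (I), both $\tau_\pm$ are interior to $K$. In case (II), compactness gives $\tau_+\in\operatorname{int}K$ and $\tau_-\notin K$ for small $\varepsilon$. By convexity, the ray from $\tau_-$ directed away from $\tau_+$ then misses $K$. This means that $T_i/\omega+\xi$ omits $(-\infty,0]$.

Thus $H$ has no zero on $\mathbb T$. The argument of $a_i/\omega$ has total variation $O(n)$, so (8) gives
$$\Delta_{\mathbb T}\arg H=d\,W(V)+O(n+\ell),$$
with $d=2$ in case (I) and $d=1$ in case (II). By the argument principle, the left side is at least $-2\pi$ times the number of poles. This proves (9).

For general $V$, cut at the points of Lemma 4. Sort the resulting $\ell+O(m^3n)$ arcs into $O(m^3)$ groups, according to pair and case. Adding (9) over the groups gives $W(V)\ge-O(m^3n+\ell)$. The upper bound follows by applying this to $\mathbb T\setminus V$, since $W(\mathbb T)=0$. ■

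**Lemma 6:** Let $G(z,w)$ have degree two in $w$, with coefficients that are rational of degree $O(n)$. If $g(z)=G(z,q(z))$ is not identically zero, it has $O(m^3n)$ zeros in $\mathbb D$.

**Proof:** Clear denominators, so that $g\in\mathcal A_0$. By Lemma 3 the curve $g(\mathbb T)$ is rectifiable, so there are arbitrarily small constants $\zeta\notin g(\mathbb T)$. By Rouché's theorem, any given finite collection of zeros of $g$ persists for $g-\zeta$ when $\zeta$ is small. We may therefore assume that $g\ne0$ on $\mathbb T$.

Apply Lemma 1 to $P_k(z,\tau)$ and $\operatorname{Im}(\tau-c_k)$ for all $k$, where $\tau$ is a root of $G$. This gives $O(mn)$ arcs on which each of these functions is positive, negative or identically zero. On each arc,
$$g=g_2\,(q-\tau_1)(q-\tau_2),$$
where $g_2$ is the leading coefficient of $G$. Its argument contributes $O(n)$ in total.

If a root $\tau$ is interior to $K$ along the arc, (8) applies. Otherwise $|\tau-c_k|\ge r_k$ along the arc for some fixed $k$. Then
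$$\frac{\tau-q}{\tau-c_k}=1-\frac{q-c_k}{\tau-c_k}$$
is nonzero and has nonnegative real part. Also $\tau-c_k$ is nonzero and stays in a closed half-plane. So this root contributes $O(1)$.

Let $V_d$ be the union of the arcs on which at least $d$ roots are interior to $K$. Then
$$\Delta_{\mathbb T}\arg g=W(V_1)+W(V_2)+O(mn),$$
and Lemma 5 finishes the proof. ■

A point of $\mathbb T$ is a *crossing point* of a real function if the function takes both positive and negative values in every neighbourhood of that point.

**Lemma 7:** Let $\beta,\chi$ be rational of degree $O(n)$, without poles on $\mathbb T$, and put $v=\beta q+\chi$. For each $i$, the function $\operatorname{Re}v$ has $O(m^3n)$ crossing points at which $i$ is active.

**Proof:** The case $\beta\equiv0$ is immediate, so assume $\beta\not\equiv0$. On $\mathbb T$ write $\beta c_k+\chi=x_k+jy_k$ with $x_k,y_k$ real, and put
$$d_k=|\beta|^2r_k^2-x_k^2,\qquad G_k(z,w)=(\beta w+\chi-jy_k)^2+d_k.$$
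Direct substitution shows that
$$\operatorname{Re}v(z)=0\ \text{ and $k$ active at }z\quad\Longrightarrow\quad G_k(z,q(z))=0. \tag{11}$$
If some $d_k\equiv0$, then $|\operatorname{Re}v-x_k|\le|x_k|$. Every crossing point is then one of the $O(n)$ zeros of $x_k$.

Otherwise, discard the zeros of $\beta$ and of all the $d_k$. Discard also the cut points of Lemma 1 for the functions $G_k(z,\tau)$, $k\in\underline m$, where $\tau$ is a root of $G_i$. In all, $O(mn)$ points are discarded.

Let $z_*$ be a remaining crossing point at which $i$ is active. By (11), there is a root $\tau$ of $G_i$ with $\tau(z_*)=q(z_*)$. Suppose $z\in\mathbb T$ is close to $z_*$ and $\operatorname{Re}v(z)=0$. Some index $k$ is active at $z$, and this index is also active at $z_*$. By (11), $G_k(z_*,\tau(z_*))=0$, so $G_k(\cdot,\tau)$ vanishes identically near $z_*$. Thus $\tau(z)$ and $q(z)$ are both roots of $G_k(z,\cdot)$ close to $q(z_*)$. The roots of $G_k(z_*,\cdot)$ are simple, so $q(z)=\tau(z)$.

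Put $\varphi=G_i(z,q(z))/d_i$. On $\mathbb T$,
$$\operatorname{Im}\varphi=\frac{2\operatorname{Re}v\,(\operatorname{Im}v-y_i)}{d_i},$$
and $(\operatorname{Im}v-y_i)^2=d_i\ne0$ at $z_*$. Therefore $z_*$ is a crossing point of $\operatorname{Im}\varphi$. By the preceding paragraph, the only real value that $\varphi$ takes on $\mathbb T$ near $z_*$ is zero.

In a small neighbourhood of $z_*$, choose an arc $J\subset\mathbb T$ at whose ends $\operatorname{Im}\varphi$ has opposite signs. Join its ends through $\mathbb D$, within that neighbourhood, by a circular arc $\Gamma$ that avoids the countably many zeros of $\varphi$. For $0<\varepsilon<\min_\Gamma|\varphi|$, consider
$$R=\frac{\varphi-\varepsilon}{\varphi+\varepsilon}.$$
On $\Gamma$ we have $\operatorname{Re}R>0$, so its argument changes by less than $\pi$. On $J$ it is finite and omits $[0,\infty)$, while its end values lie in the first and fourth quadrants. So its argument changes by more than $\pi$ along $J$. The winding number of $R$ around $J\cup\Gamma$ is therefore nonzero. Hence $\varphi-\varepsilon$ or $\varphi+\varepsilon$ has a zero in the enclosed part of $\mathbb D$.

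Given finitely many such points $z_*$, use disjoint neighbourhoods and one small $\varepsilon$. Lemma 6, applied to $G_i/d_i\mp\varepsilon$, bounds their number by $O(m^3n)$. ■

## 5. STRUCTURE OF THE OPTIMAL SOLUTION

None of the bounds in Section 4 depends on $t$ or on the coefficients of the data. They can therefore be carried to the optimal level.

**Theorem 1:** There is an absolute constant $C$ with the following property. Assume (A) and $\gamma>0$. Then $(P)$ has a solution $\hat q\in\mathcal A_0$ such that:

(1) $\displaystyle\max_{i\in\underline m}|a_i\hat q-b_i|(z)=\gamma$ for every $z\in\mathbb T$.

(2) $\mathbb T$ can be divided into at most $Cm^5n$ arcs, on each of which $|a_i\hat q-b_i|\equiv\gamma$ for some fixed $i$. The function $\hat q$ continues analytically across the interior of each arc.

(3) $\hat q'\in\mathcal H_1$, and $\displaystyle\int_0^{2\pi}|\hat q'(e^{j\theta})|\,d\theta\le Cm^4n\,\|\hat q\|_\infty$.

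(4) If $\gamma>\gamma_0$, then $\hat q$ is the only solution in $\mathcal H_\infty$, and it is Hölder continuous.

If the data have real coefficients, $\hat q$ can be chosen with real Taylor coefficients.

**Proof:** Steps 1 and 2 concern the function $q$ of Section 4.

*Step 1: the number of arcs.* Call $z_*$ a switching point if no index is active throughout a neighbourhood of $z_*$. Let $I$ be the set of indices active at such a point. Near $z_*$ we have $\max_{i\in I}P_i(z,q(z))=0$.

Suppose $z_*$ were not a crossing point of $P_i(z,q)-P_k(z,q)$ for any $i,k\in I$. The functions $P_i(z,q)$, $i\in I$, would then be totally ordered on some neighbourhood. The largest would vanish identically there, which is a contradiction.

Each difference has the form $\operatorname{Re}(\beta q+\chi)$, with
$$\beta=2\overline{(c_k-c_i)},\qquad \chi=|c_i|^2-|c_k|^2-r_i^2+r_k^2.$$
Lemma 7, applied to each pair, shows that there are $O(m^5n)$ switching points.

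Near any other point, some $T_i$ is unimodular on $\mathbb T$. So $T_i$, and hence $q$, continues analytically by reflection. Between consecutive switching points all the functions $P_i(z,q(z))$ are therefore real-analytic. An index active on a subarc is then active on the whole arc.

*Step 2: the variation.* Length is estimated by counting crossings with lines, as is done for rational functions in (Spijker, 1991; Wegert and Trefethen, 1994).

Let $f$ be $\operatorname{Re}q$ or $\operatorname{Im}q$. By Lemma 7, summed over $i$, the function $f-x$ has at most $N=O(m^4n)$ crossing points for every real $x$. For all but countably many $x$, its zero set has empty interior. For such $x$, every arc at whose ends $f-x$ has opposite signs contains a crossing point in its interior. Hence, for any points $z_1,\dots,z_L,z_{L+1}=z_1$ in cyclic order,
$$\#\{l:\ x\text{ lies strictly between }f(z_l)\text{ and }f(z_{l+1})\}\le N\quad\text{for a.e. }x. \tag{12}$$
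Integrating in $x$ gives $\sum_l|f(z_{l+1})-f(z_l)|\le2N\|q\|_\infty$. The total variation of $q$ is thus at most $4N\|q\|_\infty$.

*Step 3: passage to the limit.* Let the data satisfy only (A). Put $t_\nu=\gamma+1/\nu$ and choose $s_\nu\in U_{t_\nu}\cap\mathcal A_0$.

Replace $a_i(z)$ by $a_i(rz)$, with $r<1$ chosen so that no zeros lie on $\mathbb T$. Replace $b_i(z)$ by $b_i(z)+x_i+y_iz$, with $x_i,y_i$ real. These constants translate the circles at $z=j$ independently, so they can be chosen to give general position there at level $t_\nu$. Make the changes uniformly smaller than $1/\nu$, and small enough that $s_\nu$ remains strictly feasible. The new data have degree at most $n+1$ and satisfy the assumptions of Section 4 at level $t_\nu$. Let $q_\nu$ be their extremal function.

By (A), the $q_\nu$ are uniformly bounded. By Step 2, so are their variations. Helly's selection theorem gives a subsequence that converges pointwise on $\mathbb T$ to a function of bounded variation. The negative Fourier coefficients of the limit vanish. The F. and M. Riesz theorem, applied to its derivative, shows that it agrees almost everywhere with some $\hat q\in\mathcal A_0$ having $\hat q'\in\mathcal H_1$.

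By Lemma 3 and continuity, $\Phi(z,\hat q(z))=\gamma$ everywhere. So $\hat q$ solves $(P)$ and satisfies part (1). Property (12) passes to $\hat q$ for points $z_l$ in the dense set where $q_\nu\to\hat q$. Integrating it gives part (3).

Along a further subsequence, the arcs of Step 1 have a fixed number and fixed active indices, and their endpoints converge. The limiting arcs cover $\mathbb T$. On each nondegenerate one, $|a_i\hat q-b_i|=\gamma$ for the corresponding $i$. Since $\gamma>0$, reflection continues $a_i\hat q-b_i$ across its interior. Thus $\hat q$ continues meromorphically, and it has no pole on the arc because it is bounded in $\mathbb D$. This proves part (2).

Part (4) follows from Lemmas 2 and 3 with $t=\gamma$. For real data the perturbed data are real. Uniqueness in Lemma 2 then gives $q_\nu(z)=\overline{q_\nu(\bar z)}$, and $\hat q$ inherits this symmetry. ■

Under (A), Theorem 1 contains Theorem 2 of Hu, Salcudean and Loewen (1996). If $\gamma>\gamma_0$, the only solution is all-pass. If $\gamma=\gamma_0$, let $q$ be any continuous solution and let $z$ attain the maximum in (2). Then $q(z)$ minimizes $\Phi(z,\cdot)$. When no $a_i(z)$ vanishes, $q(z)$ therefore lies in the convex hull of the points $b_i(z)/a_i(z)$, which is their second alternative.

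**Corollary 1:** The solution $\hat q$ of Theorem 1 has an absolutely summable impulse response, with $\ell_1$ norm $O(m^4n)\|\hat q\|_\infty$. It is rational if and only if some index is active on all of $\mathbb T$.

**Proof:** The first statement follows from part (3) and Hardy's inequality (Garnett, 1981), which gives $\sum_{k\ge1}|\hat q_k|\le\frac12\int_0^{2\pi}|\hat q'|\,d\theta$ for the Taylor coefficients $\hat q_k$. If $\hat q$ is rational, an identity $|T_i|^2=\gamma^2$ on one arc holds on all of $\mathbb T$. Conversely, if $|T_i|\equiv\gamma$, then $T_i/\gamma$ is a finite Blaschke product, so $\hat q$ is rational. ■

For two disks, the classical device of reflecting a product of primal and dual extremal functions (Garnett, 1981, Chapter IV) gives an explicit constant.

**Corollary 2:** If (A) holds, $m=2$ and $\gamma>\gamma_0$, then $8n$ arcs suffice in part (2) of Theorem 1.

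**Proof:** On $\mathbb T$ define
$$\begin{aligned}Q&=\bar a_1T_1(|T_2|^2-\gamma^2)-\bar a_2T_2(|T_1|^2-\gamma^2)\\&=T_1T_2\,\overline{(a_2b_1-a_1b_2)}-\gamma^2(\bar a_1T_1-\bar a_2T_2).\end{aligned}$$
The second expression is meromorphic in $\mathbb D$ with at most $4n$ poles. By (5), almost everywhere $FQ$ is negative where only index 1 is active, positive where only index 2 is active, and zero where both are.

Since $F\in\mathcal H_1$, reflection shows that $FQ$ is rational of degree at most $8n$. If it vanishes identically, both indices are active everywhere. Otherwise it has at most $8n$ zeros, and its sign determines an active index between consecutive zeros. ■

**Example 1 (sharpness in $n$):** Let $m,n\ge2$ and $-1<x_1<\dots<x_m<1$. By spectral factorization there are real polynomials $w_i$ of degree at most $n-1$, without zeros in $\overline{\mathbb D}$, such that
$$|w_i(e^{j\theta})|^2=4+2x_i\cos((n-1)\theta)-x_i^2.$$
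Take $a_i=zw_i$ and $b_i=w_i$. Let $M$ be the outer function with $|M|=\max_i|w_i|$ on $\mathbb T$. The cost is $\|M(zq-1)\|_\infty\ge|M(0)|$, with equality only for
$$\hat q=\frac{1-M(0)/M}{z}.$$
The active index is the one whose $x_i$ is nearest to $\cos((n-1)\theta)$. Hence exactly $2(m-1)(n-1)$ arcs are needed.

The same construction works with outer functions $w_1,w_2$ whose smooth positive moduli cross infinitely often. So finiteness fails if the data are only assumed to be $C^\infty$ on $\mathbb T$.

**Example 2 (the case $\gamma=\gamma_0$):** Let $a_1=a_2=1$ and $b_1=-b_2=(1+z)/2$. Then $\gamma=\gamma_0=1$. Both $q=0$ and $q=(1-z)/2$ are optimal, and only the second is all-pass. So when $\gamma=\gamma_0$, part (1) cannot be asserted for every solution.

**Example 3 (a common boundary zero):** Let $m=1$, $a_1=z(1-z)$ and $b_1=1-z$. Every $q$ gives $T_1(0)=-1$, and $q=-r/(1-rz)$ with $0<r<1$ gives $\|T_1\|_\infty=2/(1+r)$. Hence $\gamma=1$. A solution would have $T_1\equiv-1$, whereas $T_1(z)\to0$ as $z\to1$ for bounded $q$. So the common-zero condition in (A) cannot be dropped.

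## 6. CONCLUDING REMARKS

Under (A), every SISO multi-disk problem with positive optimal value has a continuous all-pass solution made of finitely many analytic pieces. For fixed $m\ge2$, the worst-case number of pieces grows linearly with the degree of the data. The dependence on $m$ is not settled: Example 1 gives order $m$, while Theorem 1 gives order $m^5$. The proof bounds the number of switching frequencies but does not compute them. It also relies on plane geometry and does not cover matrix-valued Youla parameters.
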